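\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\HV}{\mathcal{H}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{The Inertia of the Hypervolume Indicator Hessian Matrix:\\ Rank, Singular Sets, and the Curvature of the Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entries of the Hessian matrix of the hypervolume indicator of $n$ points in $m$-dimensional objective space are known in closed form. This paper asks how many of its $nm$ eigenvalues are positive, and what this number says about the points. For mutually non-dominated points in general position, we show that at least $n$ eigenvalues are positive, at least $n$ are negative, and the matrix is nonsingular almost everywhere. The other $(m-2)n$ eigenvalues can change sign. For slightly perturbed simplex-lattice sets we determine the inertia exactly, for every $m$, and find that it follows the curvature of the Pareto front: all but $o(n)$ of these eigenvalues are negative on concave fronts, positive on convex fronts, and tend to zero with the perturbation on the linear front. The general bounds are therefore asymptotically sharp. For three objectives, we characterize the order types on which the Hessian is never singular. They are those on which the hypervolume gradient determines the point set, and also those whose dominated region can be partitioned into $n$ boxes. The number of positive eigenvalues is a lower bound on the size of every box partition, which shows that $2n-O(\sqrt n)$ boxes can be necessary in 3-D.
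\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Symbol & Domain & Description\\
\hline
$m\ge2$, $n\ge1$ & $\mathbb{N}$ & numbers of objectives and of points\\
$\Y=(\y^{(1)},\dots,\y^{(n)})$ & $\R_{>0}^{nm}$ & the points, measured from the reference point\\
$U(\Y)$ & subset of $\R^m$ & dominated region\\
$\HV(\Y)$ & $\R_{>0}$ & hypervolume indicator\\
$\A$ & $\R^{nm\times nm}$ & Hessian matrix of $\HV$ at $\Y$\\
$\A_{kl}$ & $\R^{n\times n}$ & block of $\A$ with entries $\partial^2\HV/\partial y_k^{(i)}\partial y_l^{(j)}$\\
$\delta$, $\delta_k$ & $\R^{nm}$, $\R^n$ & a displacement of $\Y$, and its $k$-th coordinates\\
$\In\A=(\nu_+,\nu_-,\nu_0)$ & $\Z_{\ge0}^3$ & numbers of positive, negative and zero eigenvalues\\
\hline
\end{tabular}
\caption{Notation.}
\end{table}

We consider the minimization of $m$ objective functions and the approximation of the Pareto front by $n$ points that strictly dominate a reference point $\mathbf r$. Replacing each point $\y$ by $\mathbf r-\y$ does not change second derivatives. We therefore work with positive vectors, for which larger coordinates are better, and write the hypervolume indicator~\cite{ZT98} as
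\[
\HV(\Y)=\vol U(\Y),\qquad U(\Y)=\bigcup_{i=1}^n\ \prod_{k=1}^m\big(0,y_k^{(i)}\big].
\]
We call $\Y$ \emph{admissible} if its points are mutually non-dominated and no two of them agree in any coordinate. The admissible sets with a given ordering of the points in each of the $m$ coordinates form an open convex cone, which we call an \emph{order type}. By inclusion--exclusion,
\begin{equation}\label{eq:ie}
\HV(\Y)=\sum_{\emptyset\ne S\subseteq[1..n]}(-1)^{|S|-1}v_S,\qquad v_S=\prod_{k=1}^m\min_{i\in S}y_k^{(i)}.
\end{equation}
Thus $\HV$ is a polynomial on each order type, and it is linear in $(y_k^{(1)},\dots,y_k^{(n)})$ for each $k$. In particular, its Hessian $\A$ has $\A_{kk}=0$.

The gradient of $\HV$ was analyzed by Emmerich and Deutz~\cite{ED14}. Sosa Hern\'andez et al.~\cite{SH20} derived the bi-objective Hessian, studied its non-singularity in decision space, and based a Newton method on it. That method was extended to constraints and more objectives in~\cite{WED23}. Deutz, Emmerich and Wang~\cite{DEW22} gave the entries of $\A$ for all $m$, and they left its rank as a topic for further work. To our knowledge, even non-singularity almost everywhere has not been established for $m\ge3$.

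In this work, we ask a finer question: \emph{what is the inertia of $\A$, and what does it reveal about $\Y$?} For a simple convex polytope, the Hessian of the volume with respect to the facet positions has exactly one positive eigenvalue. This is a form of the Alexandrov--Fenchel inequality~\cite{Sch14}. Since $U(\Y)$ is a union of $n$ boxes, one might expect the inertia $(n,(m-1)n,0)$, which we call \emph{standard}. This expectation is correct for $m=2$, and it is correct somewhere in every order type. For $m\ge3$, however, the numbers of positive and negative eigenvalues can be almost interchanged, and this happens for regular point sets on convex fronts.

Section~\ref{sec:general} proves the bounds that hold for all admissible sets and relates the inertia to box partitions. Section~\ref{sec:3d} characterizes the 3-D order types that contain singular Hessians. Section~\ref{sec:lattice} contains the main result, the exact inertia on simplex lattices for every $m$. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:outlook} discusses consequences and open questions.

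\section{General Bounds on the Inertia via Slices and Boxes}\label{sec:general}

Fix two objectives $k\ne l$ and positive values $\mathbf z=(z_j)_{j\ne k,l}$ of the others. The corresponding planar slice of $U(\Y)$ is generated by the points with $y_j^{(i)}\ge z_j$ for all $j\ne k,l$. Let $i_1,\dots,i_r$ be those among them that are non-dominated in the $(k,l)$-projection, sorted by increasing $k$-th coordinate. We call this sequence the \emph{staircase} at $\mathbf z$. The slice has area
\[
\sum_{s=1}^{r} y_k^{(i_s)}y_l^{(i_s)}-\sum_{s=1}^{r-1}y_k^{(i_s)}y_l^{(i_{s+1})}.
\]
Small changes of the $k$-th and $l$-th coordinates leave all staircases unchanged. Hence
\begin{equation}\label{eq:slice}
\delta_k^\top\A_{kl}\,\delta_l=\int\Big(\sum_{s=1}^{r}\delta_k^{(i_s)}\delta_l^{(i_s)}-\sum_{s=1}^{r-1}\delta_k^{(i_s)}\delta_l^{(i_{s+1})}\Big)\,d\mathbf z ,
\end{equation}
where for $m=2$ there is a single slice and no integration. The off-diagonal entries of $\A_{kl}$ are thus non-positive, as was found in~\cite{DEW22}. Every point belongs to the staircase when $\mathbf z$ is slightly below its own coordinates, so the area formula also gives
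\[
w_k^{(i)}:=y_k^{(i)}\,\frac{\partial\HV}{\partial y_k^{(i)}}>0 .
\]
Let $\mathbf D$ be the diagonal matrix with entries $y_k^{(i)}/(w_k^{(i)})^{1/2}$. The \emph{normalized Hessian} $\mathbf D\A\mathbf D$ has the same inertia as $\A$ and does not depend on the units of the objectives.

\begin{theorem}[Eigenvalues of fixed sign]\label{thm:bounds}
For every admissible $\Y$, the normalized Hessian has at least $n$ eigenvalues in $[m-1,\infty)$ and at least $n$ in $(-\infty,-1]$. Consequently,
\[
n\le\nu_+\le(m-1)n,\qquad n\le\nu_-\le(m-1)n,\qquad \operatorname{rank}\A\ge2n .
\]
\end{theorem}

\begin{proof}
Write $\delta_k^{(i)}=y_k^{(i)}\xi_k^{(i)}$. In these variables, the Rayleigh quotient of $\mathbf D\A\mathbf D$ is $\delta^\top\A\delta/\|\xi\|_w^2$, where $\|\xi\|_w^2=\sum_{i,k}w_k^{(i)}(\xi_k^{(i)})^2$.

For $k\ne l$, let $W^{kl}$ be the matrix with entries $y_k^{(i)}(\A_{kl})_{ij}\,y_l^{(j)}$. Since $\partial\HV/\partial y_k^{(i)}$ is linear in the $l$-th coordinates, the $i$-th row sum of $W^{kl}$ is $w_k^{(i)}$. Likewise, its $j$-th column sum is $w_l^{(j)}$. Its off-diagonal entries are non-positive, so for all $t\in\R^n$,
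\[
2\,t^\top W^{kl}t=\sum_i\big(w_k^{(i)}+w_l^{(i)}\big)t_i^2-\sum_{i\ne j}W^{kl}_{ij}(t_i-t_j)^2\ \ge\ \sum_i\big(w_k^{(i)}+w_l^{(i)}\big)t_i^2 .
\]
On the subspace $\xi_1=\dots=\xi_m=t$, this gives $\delta^\top\A\delta=2\sum_{k<l}t^\top W^{kl}t\ge(m-1)\|\xi\|_w^2$. On the subspace $\xi_1=t$, $\xi_2=-t$, $\xi_k=0$ for $k\ge3$, it gives $\delta^\top\A\delta=-2\,t^\top W^{12}t\le-\|\xi\|_w^2$. Both subspaces have dimension $n$, and the claim follows from the min-max principle.
\end{proof}

Next, consider a product $v=s_1\cdots s_m$ of linear forms that are positive at $\Y$. Its second derivative in the direction $\delta$ is
\begin{equation}\label{eq:box}
v\cdot q(\sigma),\qquad\text{where}\quad \sigma_k=\frac{s_k(\delta)}{s_k(\Y)},\quad q(\sigma)=\Big(\sum_k\sigma_k\Big)^2-\sum_k\sigma_k^2 .
\end{equation}
The form $q$ has inertia $(1,m-1,0)$.

\begin{theorem}[Non-singularity almost everywhere]\label{thm:generic}
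Every order type contains a set with standard inertia. Hence $\A$ is nonsingular at almost every admissible $\Y$. If $m=2$ or $n\le2$, the inertia is standard at every admissible $\Y$.
\end{theorem}

\begin{proof}
Let $\xi_S\in\R^m$ collect the variables $\xi_k^{(i)}$ of the $m$ coordinates that occur in $v_S$. By Eqs.~\eqref{eq:ie} and~\eqref{eq:box},
\begin{equation}\label{eq:iehess}
\delta^\top\A\delta=\sum_S(-1)^{|S|-1}v_S\,q(\xi_S)=\sum_S(-1)^{|S|-1}v_S\Big(\sum_k\xi_{S,k}\Big)^2-\|\xi\|_w^2 .
\end{equation}
Raise all coordinates to a power $s>0$. This preserves the order type and replaces $v_S$ by $v_S^s$. Substitute $\xi^{(i)}=v_{\{i\}}^{-s/2}\eta^{(i)}$ in the middle expression of Eq.~\eqref{eq:iehess}. The singletons contribute $\sum_iq(\eta^{(i)})$. A set with $|S|\ge2$ contributes terms whose coefficients are constant multiples of $(v_S^2/(v_{\{i\}}v_{\{j\}}))^{s/2}$ with $i,j\in S$. Non-dominance implies $v_S<v_{\{i\}}$ for all $i\in S$, so these terms vanish as $s\to\infty$. The inertia is therefore standard for large $s$. It follows that $\det\A$ is a nonzero polynomial on each order type.

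For $m=2$, the last claim is part of Theorem~\ref{thm:bounds}. For $n\le2$, the last expression of Eq.~\eqref{eq:iehess} is negative definite on the subspace where $\sum_k\xi_k^{(i)}=0$ for all $i$. Thus $\nu_-\ge(m-1)n$, and Theorem~\ref{thm:bounds} gives $\nu_+\ge n$.
\end{proof}

Partitions of the dominated region into boxes $\prod_k(a_k,b_k]$ are a common tool for computing the hypervolume~\cite{LKF17}. The inertia limits how small they can be. The argument adapts the inertia bound for biclique partitions of a graph, due to Witsenhausen and to Graham and Pollak~\cite{GP71}.

\begin{theorem}[Lower bound for box partitions]\label{thm:boxes}
If $\Y$ is admissible and $U(\Y)$ can be partitioned into $b$ boxes, then $\nu_++\nu_0\le b$. The smallest such $b$ depends only on the order type.
\end{theorem}

\begin{proof}
The values $0,y_k^{(1)},\dots,y_k^{(n)}$, $k\in[1..m]$, define a grid. Round all endpoints of the boxes down to this grid and discard empty boxes. A point $\p$ lies in a rounded box exactly when $\p$, rounded up to the grid, lies in the original box. So we again have a partition of $U(\Y)$.

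Which grid cells belong to $U(\Y)$ depends only on the order type, so this partition carries over to the entire order type. There we have $\HV=\sum_B\prod_ks_{B,k}$, where the side lengths $s_{B,k}$ of the boxes $B$ are linear forms in $\Y$.

Impose the at most $b$ linear conditions $\sum_ks_{B,k}(\delta)/s_{B,k}(\Y)=0$. By Eq.~\eqref{eq:box}, they imply $\delta^\top\A\delta\le0$, with equality only if all $s_{B,k}(\delta)$ vanish. The $k$-th side lengths of the boxes met by the segment $\{\y^{(i)}-t\e_k:0\le t<y_k^{(i)}\}$ telescope to the linear form $y_k^{(i)}$. Hence equality forces $\delta=0$, and $\nu_-\ge nm-b$.
\end{proof}

The following lemma lets us combine examples.

\begin{lemma}\label{lem:sum}
For admissible sets $\Y'$ and $\Y''$ of $n'$ and $n''$ points in $\R^m$, there is an admissible set of $n'+n''$ points whose inertia is the sum of their inertias.
\end{lemma}

\begin{proof}
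Scale $\Y''$ until all its coordinates are smaller than all coordinates of $\Y'$. This preserves its inertia. Then translate it by $t\e_1$, where $t$ is the largest first coordinate in $\Y'$. The union is admissible, and its dominated region is the disjoint union of $U(\Y')$ and $t\e_1+U(\Y'')$. Locally, its hypervolume is thus $\HV(\Y')+\HV(\Y'')$, and $(\Y',\Y'')$ is a system of linear coordinates.
\end{proof}

\section{Singular Hypervolume Hessian Matrices in 3-D}\label{sec:3d}

Let $m=3$. We say that one point \emph{beats} another if it is larger in two of the three coordinates. Of any two points in an admissible set, exactly one beats the other. The source of singularity will turn out to be a Condorcet cycle of this majority relation. A \emph{pinwheel} is a triple
\begin{equation}\label{eq:pin}
(a_3,b_2,c_1),\qquad(a_1,b_3,c_2),\qquad(a_2,b_1,c_3),
\end{equation}
where $(a_i)$, $(b_i)$ and $(c_i)$ are positive and strictly increasing. We write $P(a_1,a_2,a_3)$ for the pinwheel with $a_i=b_i=c_i$.

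\begin{lemma}\label{lem:pin}
The inertia at $P(a_1,a_2,a_3)$ is $(3,6,0)$, $(3,5,1)$ or $(4,5,0)$, according as $a_1^2-a_2(a_3-a_1)$ is negative, zero or positive.
\end{lemma}

\begin{proof}
For a pinwheel, Eq.~\eqref{eq:ie} reads
\begin{equation}\label{eq:pinvol}
\HV=(a_3-a_1)\,b_2c_1+(b_3-b_1)\,c_2a_1+(c_3-c_1)\,a_2b_1+a_1b_1c_1 .
\end{equation}
The nine factors of the first three products are independent linear forms. At $P(a_1,a_2,a_3)$, each of these products equals $v=(a_3-a_1)a_2a_1$, and the last product equals $v_0=a_1^3$. Let $\zeta\in\R^3$ collect the relative changes of $a_1,b_1,c_1$. We have $q(s,t,\zeta_j)=2(s+\zeta_j)(t+\zeta_j)-2\zeta_j^2$. By Eq.~\eqref{eq:box}, the Hessian form is therefore the direct sum of three forms of inertia $(1,1,0)$ and the form $v_0q(\zeta)-2v\|\zeta\|^2$. The latter has the simple eigenvalue $2(v_0-v)$ and the double eigenvalue $-v_0-2v$.
\end{proof}

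For $\p\in U(\Y)$, let $S(\p)=\{i:\y^{(i)}\ge\p\}$. The family of these index sets depends only on the order type. A \emph{winner} of a set is a member that beats all its other members.

\begin{theorem}[Order types without singular Hessians]\label{thm:3d}
For an order type $\mathcal C$ of $n$ points in 3-D, the following are equivalent.
\begin{enumerate}
\item[(a)] Every set $S(\p)$ has a winner.
\item[(b)] The dominated region can be partitioned into $n$ boxes.
\item[(c)] The Hessian is nonsingular at every $\Y\in\mathcal C$.
\item[(d)] The gradient map $\Y\mapsto\nabla\HV(\Y)$ is injective on $\mathcal C$.
\end{enumerate}
If they hold, the inertia is standard throughout $\mathcal C$, and $\det\A=2^n\prod_i\vol B_i$ for a partition into boxes $B_1,\dots,B_n$. If they fail, $\mathcal C$ contains a set with inertia $(n+1,2n-1,0)$.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} Let $B_i$ consist of the $\p$ for which $i$ is the winner of $S(\p)$. These sets partition $U(\Y)$. A point $\p\le\y^{(i)}$ lies in $B_i$ exactly when $S(\p)$ contains no $j$ that beats $i$. Such a $j$ is smaller than $i$ in exactly one coordinate $k$, and $j\notin S(\p)$ is then equivalent to $p_k>y_k^{(j)}$. Thus $B_i$ is a box.

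\emph{(b) implies (c) and (d).} Round the partition as in Theorem~\ref{thm:boxes}. Each $\y^{(i)}$ is the upper corner of the box $B_i$ containing it, so these are all the boxes. The $k$-th side length $s_{i,k}$ of $B_i$ is $y_k^{(i)}$ minus either zero or a smaller $k$-th coordinate. The side lengths therefore arise from $\Y$ by a unitriangular linear change of variables, and $\HV=\sum_is_{i,1}s_{i,2}s_{i,3}$. On the positive orthant, the function $s_1s_2s_3$ has an injective gradient, and its Hessian has inertia $(1,2,0)$ and determinant $2s_1s_2s_3$. This proves (c), (d) and the stated formulas.

\emph{If (a) fails, so do (c) and (d).} It suffices to find a set in $\mathcal C$ with inertia $(n+1,2n-1,0)$. Indeed, by Theorem~\ref{thm:generic}, $\det\A$ then takes both signs on the convex set $\mathcal C$, so it has a zero. Moreover, an injective continuous map from a connected open subset of $\R^{3n}$ to $\R^{3n}$ has constant local degree, so $\nabla\HV$ is not injective.

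We use induction on $n$, noting that (a) always holds for $n\le2$. Let $i_k$ be the point with the smallest $k$-th coordinate.

\emph{Case 1: some $S(\p)\ne[1..n]$ has no winner.} This set omits some $i_k$, say $i_3$. The order type obtained by deleting $i_3$ still violates (a). By induction, it contains a set $\Y'$ whose Hessian $\A'$ has inertia $(n,2n-3,0)$. Add a point $(x_1,x_2,t)$, with $x_1,x_2$ in the positions prescribed by $\mathcal C$ and $t>0$ small. Then
\[
\HV(\Y)=\HV(\Y')+tF,
\]
where $F$ is the area that the new point adds in the $(1,2)$-projection. The new point is non-dominated in this projection. Hence $F_k:=\partial F/\partial x_k>0$, $\partial^2F/\partial x_k^2=0$ and $\partial^2F/\partial x_1\partial x_2=1$.

As coordinates of a displacement, use its restriction $\delta'$ to $\Y'$, its component $\delta t$, and
\[
u=dF(\delta),\qquad u'=F_1\,\delta x_1-F_2\,\delta x_2 .
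\]
The Hessian form is $\delta'^\top\A'\delta'+2u\,\delta t+t\,d^2F(\delta)$. For small $t$, its restriction to $u'=0$ has inertia $(n+1,2n-2,0)$ and a bounded inverse. The Schur complement in the remaining variable $u'$ is $-t/(2F_1F_2)+O(t^2)<0$. This gives the required inertia.

\emph{Case 2: $[1..n]$ is the only set $S(\p)$ without a winner.} Each set $[1..n]\setminus\{i_k\}$ is of the form $S(\p)$, so it has a winner $j_k$. Then $j_k$ is beaten by $i_k$ and by no other point. The points $i_1,i_2,i_3$ are distinct, because a point that is smallest in two coordinates beats no point. Hence $j_1,j_2,j_3$ are distinct too.

For $k\ne l$, one of $j_k,j_l$ beats the other, so $j_k=i_l$ or $j_l=i_k$. After exchanging objectives $1$ and $3$ if necessary, we have $j_1=i_3$. This forces $j_2=i_1$, and then $j_3=i_2$. Thus $i_1$ beats $i_3$, $i_3$ beats $i_2$, $i_2$ beats $i_1$, and all three beat every remaining point.

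The point $i_k$ exceeds each point that it beats in both coordinates other than $k$. Therefore $i_3,i_1,i_2$ form a pinwheel as in Eq.~\eqref{eq:pin}, and the remaining points lie in $(a_1,a_2)\times(b_1,b_2)\times(c_1,c_2)$. Let $\Y''$ consist of the remaining points, measured from $(a_1,b_1,c_1)$. The region that they add to the pinwheel is a translate of $U(\Y'')$, so $\HV$ is the sum of the polynomial~\eqref{eq:pinvol} and $\HV(\Y'')$.

Choose the pinwheel $P(3,4,5)$, which has inertia $(4,5,0)$. If $n>3$, use Theorem~\ref{thm:generic} to choose $\Y''$ in its order type with standard inertia, and scale it into $(0,1)^3$. The resulting set lies in $\mathcal C$ and has inertia $(n+1,2n-1,0)$.
\end{proof}

The gradient components are the areas of the facets of $U(\Y)$. Condition (d) is thus the analogue, for dominated regions, of Minkowski's uniqueness theorem for convex polytopes~\cite{Sch14}. The pinwheel also settles the existence of singular sets for every number of objectives.

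\begin{corollary}\label{cor:singular}
An admissible set of $n$ points in $\R^m$ with a singular Hessian exists if and only if $m\ge3$ and $n\ge3$.
\end{corollary}

\begin{proof}
Necessity is part of Theorem~\ref{thm:generic}. For $n\ge3$, Lemmas~\ref{lem:sum} and~\ref{lem:pin} give a 3-D set with $\nu_+=n+1$. Append $m-3$ coordinates to each point, all distinct and close to $1$. By Eq.~\eqref{eq:ie}, the principal submatrix of $\A$ for the first three objectives is close to the 3-D Hessian, so $\nu_+\ge n+1$. The segment from this set to a set of the same order type with standard inertia contains a singular Hessian.
\end{proof}

\section{Inertia of the $m$-Dimensional Hessian Matrix on Simplex Lattices}\label{sec:lattice}

For an integer $h\ge m$, let $\Lambda_h=\{\alpha\in\Z_{\ge1}^m:|\alpha|=h\}$, where $|\alpha|=\sum_k\alpha_k$. Put
\[
n=|\Lambda_h|=\binom{h-1}{m-1},\qquad N=|\Lambda_{h+1}|=\binom{h}{m-1},\qquad K=(m-1)n-N+1 .
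\]
Then $nm=n+(N-1)+K$. For fixed $m$, we have $N-n=\binom{h-1}{m-2}=O(n^{(m-2)/(m-1)})$, and so $K=(m-2)n-o(n)$.

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\varphi(0)=0$ and a continuous derivative on $(0,\infty)$. The points $(\varphi(\alpha_1),\dots,\varphi(\alpha_m))$, $\alpha\in\Lambda_h$, lie on the front
\begin{equation}\label{eq:front}
\varphi^{-1}(y_1)+\dots+\varphi^{-1}(y_m)=h .
\end{equation}
For $\varphi(s)=s$, they form the simplex lattice of Das and Dennis~\cite{DD98}, with the reference point one grid step beyond the extreme values. The hypervolume of this set in 3-D was studied in~\cite{SIC22}. For $\varphi(s)=s^{1/p}$, the front is part of an $\ell_p$-sphere. In the usual terminology for minimization, a concave $\varphi$ gives a \emph{convex front}, and a convex $\varphi$ gives a \emph{concave front}.

These points share coordinates, so we move them slightly along the front. Choose $c_1<\dots<c_{m-1}$ linearly independent over $\mathbb Q$, put $c_0=-(c_1+\dots+c_{m-1})$, and read the indices of $c$ modulo $m$. Define $\Y_\varepsilon=(\y^{(\alpha)})_{\alpha\in\Lambda_h}$ by
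\begin{equation}\label{eq:perturb}
y_k^{(\alpha)}=\varphi\Big(\alpha_k+\varepsilon\sum_{j=1}^mc_{j-k}\,\alpha_j\Big).
\end{equation}
These points still satisfy Eq.~\eqref{eq:front}, so they are mutually non-dominated. For small $\varepsilon>0$ there are no ties. Indeed, if $\alpha\ne\alpha'$ and $\alpha_k=\alpha'_k$, the two arguments of $\varphi$ differ by $\varepsilon\sum_{j\ne k}c_{j-k}(\alpha_j-\alpha'_j)\ne0$. Let $\A_\varepsilon$ be the Hessian at $\Y_\varepsilon$.

\begin{theorem}[Inertia and curvature of the front]\label{thm:main}
Let $h\ge m\ge2$. As $\varepsilon\downarrow0$, we have $\A_\varepsilon=\A_0+O(\varepsilon)$ for a fixed matrix $\A_0$, and the following hold.
\begin{enumerate}
\item[(i)] \emph{Concave front.} If $\varphi$ is strictly convex, then $\In\A_\varepsilon=(n,\ N-1+K,\ 0)$ for all small $\varepsilon>0$. This is the standard inertia.
\item[(ii)] \emph{Linear front.} If $\varphi(s)=s$, then $\In\A_0=(n,\ N-1,\ K)$. Every vector in the kernel of $\A_0$ moves all points along the front.
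\item[(iii)] \emph{Convex front.} If $\varphi$ is strictly concave, then $\In\A_\varepsilon=(n+K,\ N-1,\ 0)$ for all small $\varepsilon>0$.
\end{enumerate}
\end{theorem}

We first compute $\A_0$. Then we find $N-1$ negative directions that exist for every $\varphi$, and finally we determine the remaining signs.

\subsection{The limit matrix $\A_0$}

For an integer $i\ge1$ and $\gamma\in\Z^m_{\ge1}$, define
\[
g(i)=\varphi(i)-\varphi(i-1),\qquad G(\gamma)=\prod_jg(\gamma_j),\qquad G_{kl}(\gamma)=\prod_{j\ne k,l}g(\gamma_j).
\]
Throughout, we use the convention $\delta_k^{(\gamma)}=0$ if $\gamma_k=0$.

\begin{lemma}\label{lem:limit}
We have $\A_\varepsilon=\A_0+O(\varepsilon)$, where $(\A_0)_{kk}=0$ and, for $k\ne l$,
\begin{equation}\label{eq:limit}
\delta_k^\top(\A_0)_{kl}\,\delta_l=\sum_{\alpha\in\Lambda_h}G_{kl}(\alpha)\,\delta_k^{(\alpha)}\delta_l^{(\alpha)}-\sum_{\beta\in\Lambda_{h+1}}G_{kl}(\beta)\,\delta_k^{(\beta-\e_k)}\delta_l^{(\beta-\e_l)} .
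\end{equation}
Moreover, $\nu_+(\A_0)\ge n$.
\end{lemma}

\begin{proof}
We apply Eq.~\eqref{eq:slice}. Divide the range of $\mathbf z$ into the cells $\prod_{j\ne k,l}(\varphi(\gamma_j-1),\varphi(\gamma_j))$, which have measure $G_{kl}(\gamma)$. Apart from a set of measure $O(\varepsilon)$, the slices over such a cell are generated by the $\alpha$ with $\alpha_j\ge\gamma_j$ for all $j\ne k,l$. These points satisfy $\alpha_k+\alpha_l\le s$, where $s=h-\sum_{j\ne k,l}\gamma_j$. Equality holds exactly when $\alpha_j=\gamma_j$ for all $j\ne k,l$.

We claim that the staircase consists of the points with $\alpha_k+\alpha_l=s$. For small $\varepsilon$, these are non-dominated in the $(k,l)$-projection, and there they dominate every point with $\alpha_k+\alpha_l\le s-2$. A point of the slice with $\alpha_k+\alpha_l=s-1$ has the form $\kappa+\e_j$, where $j\ne k,l$ and $\kappa$ agrees with $\gamma$ outside $\{k,l\}$. By Eq.~\eqref{eq:perturb}, it is dominated in the projection
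\[
\text{by }\kappa+\e_l\ \text{ if }c_{j-k}<c_{l-k},\qquad\text{and by }\kappa+\e_k\ \text{ if }c_{j-l}<c_{k-l}.
\]
The first condition holds if $j$ lies on the cyclic arc from $k$ to $l$. The second holds if $j$ lies on the arc from $l$ to $k$. This proves the claim.

Consecutive staircase points are therefore $\beta-\e_k$ and $\beta-\e_l$, where $\beta\in\Lambda_{h+1}$ has $\beta_k,\beta_l\ge2$ and agrees with $\gamma$ outside $\{k,l\}$. Summing over the cells gives Eq.~\eqref{eq:limit}.

The same staircases show that $\partial\HV/\partial y_k^{(\alpha)}\to G(\alpha)/g(\alpha_k)>0$. Hence $\mathbf D$ has an invertible limit, and the eigenvalue bounds of Theorem~\ref{thm:bounds} pass to the limit.
\end{proof}

For $\alpha\in\Lambda_h$ and $\beta\in\Lambda_{h+1}$, define the linear forms
\[
L_\alpha(\delta)=\sum_k\frac{\delta_k^{(\alpha)}}{g(\alpha_k)},\qquad M_\beta(\delta)=\sum_k\frac{\delta_k^{(\beta-\e_k)}}{g(\beta_k)} .
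\]
Among these forms, the variable $\delta_k^{(\alpha)}$ occurs only in $L_\alpha$ and $M_{\alpha+\e_k}$. Summing Eq.~\eqref{eq:limit} over the ordered pairs $k\ne l$ and completing squares yields
\begin{equation}\label{eq:squares}
\delta^\top\A_0\delta=\sum_\alpha G(\alpha)L_\alpha^2-\sum_\beta G(\beta)M_\beta^2+\sum_{\alpha,k}\frac{G(\alpha)}{g(\alpha_k)}\Big(\frac1{g(\alpha_k+1)}-\frac1{g(\alpha_k)}\Big)\big(\delta_k^{(\alpha)}\big)^2 .
\end{equation}
The curvature of the front decides the sign of the last sum. This sum is negative definite in case (i), zero in case (ii), and positive definite in case (iii).

\subsection{Negative directions from discrete harmonic functions}

We now displace the facets of $U$ along the gradient of a function that is harmonic on the grid cells inside $U$. The idea is borrowed from Reilly's formula, which Kolesnikov and Milman~\cite{KM18} used to prove Brunn--Minkowski inequalities for smooth domains.

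\begin{lemma}\label{lem:harmonic}
For every $\varphi$, we have $\nu_-(\A_0)\ge N-1$.
\end{lemma}

\begin{proof}
Let $\Omega_t=\{\gamma\in\Z_{\ge1}^m:|\gamma|\le t\}$. Given $\psi:\Omega_{h+1}\to\R$, define for $\gamma\in\Omega_h$
\[
\delta_k^{(\gamma)}=\psi(\gamma+\e_k)-\psi(\gamma),\qquad \sigma_k(\gamma)=\frac{\delta_k^{(\gamma)}-\delta_k^{(\gamma-\e_k)}}{g(\gamma_k)} .
\]
The values $\delta_k^{(\alpha)}$ with $\alpha\in\Lambda_h$ form a displacement $\delta$. We claim that, for $k\ne l$,
\begin{equation}\label{eq:reilly}
\delta_k^\top(\A_0)_{kl}\,\delta_l=\sum_{\gamma\in\Omega_h}G(\gamma)\,\sigma_k(\gamma)\sigma_l(\gamma)-\sum_{\gamma\in\Omega_{h-1}}G_{kl}(\gamma)\big(\delta_k^{(\gamma+\e_l)}-\delta_k^{(\gamma)}\big)\big(\delta_l^{(\gamma+\e_k)}-\delta_l^{(\gamma)}\big).
\end{equation}
The weight $G_{kl}$ is invariant under shifts by $\e_k$ and $\e_l$. After expanding and shifting indices, the first sum on the right becomes
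\[
\sum_{\Omega_h}G_{kl}\,\delta_k^{(\gamma)}\delta_l^{(\gamma)}-\sum_{\Omega_{h-1}}G_{kl}\Big(\delta_k^{(\gamma)}\delta_l^{(\gamma+\e_k)}+\delta_k^{(\gamma+\e_l)}\delta_l^{(\gamma)}\Big)+\sum_{\Omega_{h-2}}G_{kl}\,\delta_k^{(\gamma+\e_l)}\delta_l^{(\gamma+\e_k)} .
\]
The second sum consists of the same four signed products, each summed over $\Omega_{h-1}$. The difference is the right-hand side of Eq.~\eqref{eq:limit}, with $\beta=\gamma+\e_k+\e_l$. This proves Eq.~\eqref{eq:reilly}.

Both parenthesized factors in the second sum of Eq.~\eqref{eq:reilly} equal
\[
\psi(\gamma+\e_k+\e_l)-\psi(\gamma+\e_k)-\psi(\gamma+\e_l)+\psi(\gamma).
\]
That sum is thus non-negative, and $\delta^\top\A_0\delta\le\sum_{\gamma\in\Omega_h}G(\gamma)\,q(\sigma(\gamma))$.

Now require $\sum_k\sigma_k(\gamma)=0$ for all $\gamma\in\Omega_h$, and $\psi(1,\dots,1)=0$. The solutions $\psi$ form a space of dimension at least $|\Omega_{h+1}|-|\Omega_h|-1=N-1$. On this space,
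\[
\delta^\top\A_0\delta\le-\sum_{\gamma\in\Omega_h}G(\gamma)\sum_k\sigma_k(\gamma)^2 .
\]
If the right-hand side vanishes, induction on $\gamma_k$ shows that all $\delta_k^{(\gamma)}$ vanish, so $\psi=0$. Hence $\psi\mapsto\delta$ is injective on the solution space, and $\A_0$ is negative definite on its image.
\end{proof}

\subsection{The remaining signs and their consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Eq.~\eqref{eq:squares}, $\A_0$ is negative definite on the common kernel of the $L_\alpha$, which has dimension $(m-1)n$. Together with $\nu_+(\A_0)\ge n$, this shows that $\A_0$ has standard inertia. Since $\A_0$ is nonsingular, the same holds for $\A_\varepsilon$ when $\varepsilon$ is small.

(ii) Here $g\equiv1$, so $\delta^\top\A_0\delta=\sum_\alpha L_\alpha^2-\sum_\beta M_\beta^2$. Since $\sum_\alpha L_\alpha=\sum_\beta M_\beta$, the common kernel of these $n+N$ forms has dimension at least $nm-(n+N-1)=K$. It is contained in $\ker\A_0$. Lemmas~\ref{lem:limit} and~\ref{lem:harmonic} give $\nu_+\ge n$ and $\nu_-\ge N-1$. The three lower bounds add up to $nm$, so all are attained, and the two kernels coincide. The equations $L_\alpha(\delta)=0$ say that each point moves along the front.

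(iii) The forms $M_\beta$ are nonzero and involve disjoint sets of variables. Their common kernel $E$ thus has dimension $nm-N$. By Eq.~\eqref{eq:squares}, $\A_0$ is positive definite on $E$. We need one more positive direction.

Let $\tau^k$ be the displacement that translates every point by $\e_k$. If $\delta_k$ is replaced by the all-ones vector in Eq.~\eqref{eq:limit}, the terms with $\beta_k\ge2$ cancel against those with $\alpha=\beta-\e_l$. Summing over $l\ne k$ gives
\[
(\tau^k)^\top\A_0\,\delta=\frac1{g(1)}\sum_{\beta\in\Lambda_{h+1},\ \beta_k=1}G(\beta)\,M_\beta(\delta).
\]
Hence $\tau=\tau^1+\tau^2$ is $\A_0$-orthogonal to $E$. Also $\tau^\top\A_0\tau>0$, because all $M_\beta(\tau)$ are non-negative, and $M_\beta(\tau)>0$ for $\beta=(1,h-m+2,1,\dots,1)$. It follows that $\nu_+(\A_0)\ge nm-N+1=n+K$. By Lemma~\ref{lem:harmonic}, $\In\A_0=(n+K,N-1,0)$, and this inertia persists for small $\varepsilon$.
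\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $m\ge3$. For every $n$, there is an admissible set of $n$ points with
\[
\nu_+=(m-1)n-O\big(n^{(m-2)/(m-1)}\big),\qquad \nu_-=n+O\big(n^{(m-2)/(m-1)}\big).
\]
For $m=3$, every box partition of its dominated region has at least $2n-O(\sqrt n)$ boxes.
\end{corollary}

\begin{proof}
Take the largest $h$ with $|\Lambda_h|\le n$, and apply Theorem~\ref{thm:main}(iii) with $\varphi(s)=\sqrt s$. Fewer than $\binom{h-1}{m-2}$ points are missing, and we add them by Lemma~\ref{lem:sum}. The last claim follows from Theorem~\ref{thm:boxes}.
\end{proof}

The partition used in~\cite{LKF17} has one box per local upper bound, and hence at most $2n+1$ boxes in 3-D~\cite{DK15}. By Corollary~\ref{cor:sharp}, no partitioning method can improve the leading constant $2$.

\section{Numerical Examples}\label{sec:examples}

The following values are exact. Examples 1--3 can be checked by hand from Eq.~\eqref{eq:pinvol}, and Example 4 evaluates Theorem~\ref{thm:main}.

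\begin{itemize}
\item Example 1 (a singular Hessian). The pinwheel $P(6,9,10)$ consists of $(10,9,6)$, $(6,10,9)$ and $(9,6,10)$. Its Hessian has rank $8$, with kernel spanned by $((2,-9,6),(6,2,-9),(-9,6,2))$. In minimization form, these are the points $(1,2,5)$, $(5,1,2)$, $(2,5,1)$ with $\mathbf r=(11,11,11)$.

\item Example 2 (equal gradients). The pinwheels $P(120,125,200)$ and $P(100,150,196)$ have the same order type and the same gradient. In both, the derivatives with respect to the largest, middle and smallest coordinate of each point are $15000$, $9600$ and $9400$.

\item Example 3 (Case 2 in the proof of Theorem~\ref{thm:3d}). Adding $(3.5,3.5,3.5)$ to $P(3,4,5)$ gives inertia $(5,7,0)$. This Hessian has $48$ nonzero entries, so the sparsity bound $12n-6$ stated in~\cite{DEW22} does not hold for $n=4$. We have not used that bound.

\item Example 4 (simplex lattices). The column for the linear front refers to $\A_0$.
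\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$m$ & $h$ & $n$ & concave front & linear front & convex front\\
\hline
3 & 4 & 3 & $(3,6,0)$ & $(3,5,1)$ & $(4,5,0)$\\
3 & 15 & 91 & $(91,182,0)$ & $(91,104,78)$ & $(169,104,0)$\\
5 & 11 & 210 & $(210,840,0)$ & $(210,329,511)$ & $(721,329,0)$\\
\hline
\end{tabular}
\end{center}
\end{itemize}

\section{Discussion and Outlook}\label{sec:outlook}

For two objectives, the inertia of the hypervolume Hessian is constant. For three or more, it carries information about the points. We have shown the following.
\begin{enumerate}
\item There are always at least $n$ positive and $n$ negative eigenvalues, and the rank is full almost everywhere (Theorems~\ref{thm:bounds} and~\ref{thm:generic}). Singular admissible sets exist exactly when $m,n\ge3$ (Corollary~\ref{cor:singular}).
\item On perturbed simplex lattices, $K=(m-2)n-o(n)$ eigenvalues take their sign from the curvature of the front (Theorem~\ref{thm:main}). On the linear front, only $2n+o(n)$ normalized eigenvalues stay away from zero as $\varepsilon\downarrow0$, which asymptotically matches the $2n$ of Theorem~\ref{thm:bounds}.
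\item In 3-D, non-singularity throughout an order type is equivalent to injectivity of the gradient and to the existence of a partition into $n$ boxes (Theorem~\ref{thm:3d}).
\item Every box partition has at least $\nu_++\nu_0$ boxes, and the worst case in 3-D is $(2-o(1))n$ (Theorem~\ref{thm:boxes} and Corollary~\ref{cor:sharp}).
\end{enumerate}

These results concern the objective space. By the chain rule~\cite{DEW22}, the Hessian in decision space is $\mathbf J^\top\A\mathbf J$, where $\mathbf J$ is the Jacobian of the objectives, plus a term containing their second derivatives. For invertible affine objectives, our inertia statements carry over unchanged. If the objectives parametrize the linear front affinely, the kernel in Theorem~\ref{thm:main}(ii) lies in the range of $\mathbf J$. The matrix inverted in a Newton step at $\Y_\varepsilon$ then has at least $K$ eigenvalues of size $O(\varepsilon)$. This source of ill-conditioning is absent for $m=2$, where $K=0$.

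We leave three questions open.
\begin{enumerate}
\item Is the error term in Corollary~\ref{cor:sharp} necessary? For $m=3$ and $n=\binom{h-1}{2}$, the lattice has $\nu_+=(h-2)^2$, and we do not know whether this is the maximum.
\item How large can the exact kernel be at an admissible set? The kernel in Theorem~\ref{thm:main}(ii) belongs to a limit matrix. In 3-D, Lemmas~\ref{lem:sum} and~\ref{lem:pin} and Theorem~\ref{thm:bounds} place the largest nullity between $\lfloor n/3\rfloor$ and $n$.
\item Which order types are free of singular Hessians when $m\ge4$?
\end{enumerate}

\end{document}
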